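\documentclass[12pt]{amsart}
\usepackage{amssymb,fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\nn}{\mathbf{n}}
\DeclareMathOperator{\Lie}{Lie}
\DeclareMathOperator{\inte}{int}

\title[Controllability on graphs via indicator functions]
{Controllability of nonlinear transport on graphs via indicator functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Elamvazhuthi and Grover that the
set-oriented discretization of a control-affine system with bracket-generating
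control fields is controllable. If no control field crosses the boundary of a
union of cells, then the indicator function of that union is annihilated by the
control fields, hence by their brackets, and so is constant. This observation
shows both that the control graph is strongly connected and that it contains
every edge of the partition. No trajectories are constructed, and neither the
Chow--Rashevskii theorem nor the orbit theorem is used. One explicit formula
then steers any positive probability measure on the graph to any other, with or
without drift.
\end{abstract}

\maketitle

\section{Introduction}

Steering a distribution of states is a basic task in the control of swarms and
of systems with uncertain initial data. With a quadratic control cost, it leads
to a version of the dynamic optimal transport problem of Benamou and Brenier
\cite{BB}. For control-affine systems
\begin{equation}\label{eq:sys}
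\dot x=g_0(x,t)+\sum_{i=1}^n u_i(t)\,g_i(x),
\end{equation}
Elamvazhuthi and Grover \cite{EG} reduce this problem to one on a finite graph.
They combine the infinitesimal generator discretization of Ref.~\cite{FJK} with
optimal transport on graphs \cite{Maas,SRGB}. The vertices are the cells of a
partition of phase space, and the transition rates are fluxes through the faces
between cells.

The main theoretical result of Ref.~\cite{EG} is that this discretization
preserves controllability. Its geometric part \cite[Theorem 3.7]{EG} says that,
under a rank condition, the graph $\cG_c$ of edges on which the controls act is
strongly connected and equals the adjacency graph $\cG$ of the partition. The
proof there derives small-time local controllability from the rank condition,
which is the Chow--Rashevskii theorem. It then approximates a curve between two
cells by a concatenation of flows, and studies a point where this trajectory
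crosses a face. A second argument, based on the orbit theorem
\cite[Theorem 5.1]{AS}, is sketched in \cite[Remark 3.8]{EG}. Both arguments
take the connectivity of $\cG$ as given. We are not aware of a different proof
in later work.

The discrete part says that any two positive probability measures on the graph
can be joined. In Ref.~\cite{EG} this is proved first without drift
(Theorem 3.10), using the rank of the graph Laplacian, a choice of basis and a
splitting of the controls by sign, and then with drift (Theorem 3.11). For
driftless chains on strongly connected graphs, Ref.~\cite{EDKB} obtains
piecewise constant controls by concatenating local constructions. A shorter
argument, which reverses an edge by following a directed path, is indicated in
\cite[Remark IV.3]{BEB}.

The tools used below come from other settings. Derivatives of indicator
functions along vector fields are standard in sub-Riemannian geometric measure
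theory, see Ref.~\cite{AKL}. The principle that an indicator annihilated by
bracket-generating fields is constant is also known. Kryzhevich, Stepanov and
Trevisan \cite[Section 4.4]{KST} use it as one step towards a Chow--Rashevskii
theorem for Sobolev vector fields. Turning a coupling into a flow by sending
mass along paths is classical, see for instance \cite[Section 3.1]{GM}. We prove
what we need of each.

\medskip
\noindent\textbf{Contributions:} We prove Theorems 3.7, 3.10 and 3.11 of
Ref.~\cite{EG} in full. The main observation is that the transition rates
already measure the derivatives of the indicator functions of the cells along
the control fields. The rank condition can therefore be applied to the graph
directly, without passing through the controllability of Eq.~\eqref{eq:sys}.
One lemma then gives both $\cG_c=\cG$ and strong connectivity, with no prior
knowledge that $\cG$ is connected. It rests on the divergence theorem and on the
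fact that a function with zero gradient is constant. For the discrete part, we
turn the path argument of Ref.~\cite{BEB} into a single formula that includes
the drift. Neither part distinguishes between systems with and without drift.

\section{Background and Mathematical Preliminaries}

We fix the conventions on partitions, and recall how a vector field acts on a
discontinuous function.

\subsection{Partitions of Phase Space}\label{sec:part}
Let $M\subset\R^d$ be open, bounded and connected. We write $|B|$ for the volume
of a set $B$, and $\sigma$ for $(d-1)$-dimensional Hausdorff measure. Partition
$M$ into cells $B_v$, $v\in\cV=\{1,\dots,m\}$, with positive volume and
piecewise smooth boundary. Since the boundaries have zero volume, we may take
the cells to be disjoint open sets whose closures cover $M$. Piecewise smooth
has its usual meaning: $\sigma(\partial B_v)<\infty$, and away from a closed
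$\sigma$-null set of \emph{corners}, $\partial B_v$ is locally a smooth
hypersurface with $B_v$ on one side.

For $v\ne w$, the \emph{face} between $B_v$ and $B_w$ is
$\Gamma_{vw}=M\cap\bar B_v\cap\bar B_w$. A point of $M\cap\partial B_v$ that is
not a corner of any cell lies in the closures of exactly two cells, because each
cell touching it has density $1/2$ there. Thus, up to a $\sigma$-null set,
$M\cap\partial B_v$ is the disjoint union of the faces $\Gamma_{vw}$. The unit
normal $\nn_{vw}$ from $B_v$ into $B_w$ is defined $\sigma$-almost everywhere on
$\Gamma_{vw}$, and $\nn_{wv}=-\nn_{vw}$.

\subsection{Derivatives of Indicator Functions}
A smooth vector field $X$ on $M$ acts on a distribution $f$ by
$Xf=\sum_jX^j\partial_jf$, that is,
$\langle Xf,\varphi\rangle=-\langle f,\nabla\cdot(\varphi X)\rangle$ for
$\varphi\in C_c^\infty(M)$. Distributional derivatives commute and obey the
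product rule with smooth factors. Hence, as for smooth functions,
\begin{equation}\label{eq:bracket}
[X,Y]f=X(Yf)-Y(Xf),
\end{equation}
where $[X,Y]^k=\sum_j(X^j\partial_jY^k-Y^j\partial_jX^k)$ is the Lie bracket.

For $S\subseteq\cV$, let $f_S$ be the indicator function of
$\bigcup_{v\in S}B_v$. Apply the divergence theorem to $\varphi X$ on each of
these cells (see \cite[Section 9.3]{Maggi} for domains with corners). The faces
between two cells of $S$ cancel, leaving
\begin{equation}\label{eq:div}
\langle Xf_S,\varphi\rangle
=-\sum_{v\in S,\ w\notin S}\ \int_{\Gamma_{vw}}\varphi\,X\cdot\nn_{vw}\,d\sigma .
\end{equation}

Finally, a locally integrable function with zero distributional gradient on a
connected open set is constant almost everywhere. Indeed, on any ball with
closure in that set, its mollifications at small scales have zero gradient, so
they are constants, and they converge to it in $L^1$.

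\section{Problem Setup and Controllability}

\subsection{The Transport Problem on the Graph}
Let $g_1,\dots,g_n$ be smooth vector fields on $M$. The following constructions
are those of \cite[Section 3.1]{EG}.

\medskip
\noindent\textbf{The graphs $\cG$ and $\cG_c$:} The directed graph
$\cG=(\cV,\cE)$ has an edge $e=(v\to w)$ whenever $v\neq w$ and
$\sigma(\Gamma_{vw})>0$. The control rates on this edge are
\[
A_i^{\pm}(e)=\frac1{|B_w|}\int_{\Gamma_{vw}}\max\{\pm g_i\cdot\nn_{vw},0\}\,d\sigma,
\qquad i=1,\dots,n.
\]
The drift rate $A_0(t,e)\ge0$ is defined like $A_i^+(e)$, with $g_0(\cdot,t)$ in
place of $g_i$, and we set $A_0(t,v\to w)=0$ if $(v\to w)\notin\cE$. So that the
evolution below is defined, the control rates are understood to be finite and
the drift rates to be integrable over $t\in[0,1]$. The total control rate is
\begin{equation}\label{eq:a}
a(e)=\sum_{i=1}^n\sum_{s\in\{+,-\}}A_i^s(e)
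=\frac1{|B_w|}\sum_{i=1}^n\int_{\Gamma_{vw}}|g_i\cdot\nn_{vw}|\,d\sigma .
\end{equation}
The \emph{control graph} $\cG_c=(\cV,\cE_c)$ consists of the edges on which some
$A_i^s$ is non-zero, so $\cE_c=\{e\in\cE:a(e)>0\}$. A graph is \emph{strongly
connected} if every vertex can be reached from every other along a directed
path.

\medskip
\noindent\textbf{The controlled flow:} Let $\cP(\cV)\subset\R^m$ be the simplex
of probability vectors, $\inte\cP(\cV)$ the set of those with all entries
positive, and $\delta_v$ the unit mass at $v$. Given controls $U_i^s(t,e)\ge0$,
the measure evolves by
\begin{equation}\label{eq:flow}
\frac{d}{dt}\mu(t,\cdot)=\sum_{e=(v\to w)\in\cE}
\Big(A_0(t,e)+\sum_{i,s}A_i^s(e)U_i^s(t,e)\Big)\,\mu(t,v)\,(\delta_w-\delta_v).
\end{equation}
This is \cite[Eq.~(33)]{EG} in vector form. For integrable controls, it is a
linear equation with a unique absolutely continuous solution for each initial
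value. The transport cost is
\begin{equation}\label{eq:cost}
\tilde W(\mu_0,\mu_1)=\inf\sum_{i,s}\int_0^1\|U_i^s(t,\cdot)\|_{\mu(t,\cdot)}\,dt,
\end{equation}
where the infimum is over the controls that steer $\mu_0$ at time $0$ to $\mu_1$
at time $1$, and
\[
\|U\|_\mu^2=\sum_{e=(v\to w)\in\cE}\frac{\mu(v)}{\mu(w)}\,
\frac{\mu(v)+\mu(w)}2\,U(e)^2 .
\]

\subsection{Controllability Analysis}
We proceed in two steps. Theorem~\ref{thm:graph} passes from the vector fields
to the graph $\cG_c$, and Theorem~\ref{thm:steer} passes from $\cG_c$ to
Eq.~\eqref{eq:flow}. Together they show that the infimum in
Eq.~\eqref{eq:cost} is over a non-empty set, which is what well-posedness means
in Ref.~\cite{EG}.

\begin{definition}
Let $\Lie\{g_i\}$ be the Lie algebra of vector fields generated by
$g_1,\dots,g_n$. The control fields are \emph{bracket-generating} if
$\{X(x):X\in\Lie\{g_i\}\}=\R^d$ for every $x\in M$.
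\end{definition}

\begin{theorem}\label{thm:graph}
If $g_1,\dots,g_n$ are bracket-generating, then $\cG_c$ is strongly connected
and $\cG_c=\cG$.
\end{theorem}

The proof, which combines Eqs.~\eqref{eq:bracket}--\eqref{eq:a}, is in
Appendix~\ref{app}.

\begin{remark}
Theorem 3.7 of Ref.~\cite{EG} assumes either that $g_0\equiv0$ and the control
fields are bracket-generating, or that $g_1(x),\dots,g_n(x)$ span $\R^d$ at
every $x\in M$. Each alternative implies the hypothesis above. The analyticity
of the fields and the connectedness of the cells, both assumed there, are not
needed.
\end{remark}

\begin{remark}
Applied to a local defining function of a face, Eq.~\eqref{eq:bracket} gives the
textbook fact that brackets of tangent fields are tangent. This is the
obstruction behind \cite[Remark 3.8]{EG}; see Refs.~\cite{Der,Mag} for finer
results on tangency sets. An indicator function requires no choice of chart and
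is defined on all of $M$, corners included. For this reason it also yields the
global conclusion, strong connectivity.
\end{remark}

We turn to Eq.~\eqref{eq:flow}. As in Ref.~\cite{EG}, we prescribe the curve of
measures and solve for the controls. They will send mass from $p$ to $q$ at the
rate $\mu_0(p)\mu_1(q)$, and also return whatever the drift carries from $q$
to $p$.

\begin{theorem}\label{thm:steer}
Let $\cG_c$ be strongly connected, and let $\mu_0,\mu_1\in\inte\cP(\cV)$. Then
there are integrable controls $U_i^s\ge0$ for which
$\mu(t,\cdot)=(1-t)\mu_0+t\mu_1$ solves Eq.~\eqref{eq:flow} on $[0,1]$. They are
piecewise continuous in $t$ if $A_0$ is, and smooth if $A_0\equiv0$.
\end{theorem}

\begin{proof}
For each $p,q\in\cV$, fix a simple directed path $\gamma_{pq}$ from $p$ to $q$
in $\cG_c$, empty if $p=q$. Put
\[
\pi_t(p,q)=\mu_0(p)\mu_1(q)+A_0(t,q\to p)\,\mu(t,q).
\]
For all $i$ and $s$, set $U_i^s=0$ outside $\cE_c$, and
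\begin{equation}\label{eq:U}
U_i^s(t,e)=\frac{1}{a(e)\,\mu(t,v)}\sum_{(p,q):\ e\in\gamma_{pq}}\pi_t(p,q),
\qquad e=(v\to w)\in\cE_c .
\end{equation}
Since $\mu(t,v)\ge\min\{\mu_0(v),\mu_1(v)\}>0$, these controls are non-negative
and have the stated regularity. The vectors $\delta_w-\delta_v$ along
$\gamma_{pq}$ add up to $\delta_q-\delta_p$. Hence the control terms in
Eq.~\eqref{eq:flow} add up to
\[
\sum_{p,q}\pi_t(p,q)(\delta_q-\delta_p)
=\mu_1-\mu_0-\sum_{(q\to p)\in\cE}A_0(t,q\to p)\,\mu(t,q)\,(\delta_p-\delta_q).
\]
The last sum is the drift term in Eq.~\eqref{eq:flow}. The right-hand side of
that equation is therefore $\mu_1-\mu_0=\frac{d}{dt}\mu(t,\cdot)$.
\end{proof}

Theorem~\ref{thm:steer} contains Theorems 3.10 and 3.11 of Ref.~\cite{EG}, which
assume in addition that $\cG_c=\cG$. Combining it with Theorem~\ref{thm:graph}
gives the well-posedness result.

\begin{corollary}\label{cor}
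Let $g_1,\dots,g_n$ be bracket-generating. For any drift and any
$\mu_0,\mu_1\in\inte\cP(\cV)$, Eq.~\eqref{eq:flow} can be steered from $\mu_0$
to $\mu_1$ in unit time, and $\tilde W(\mu_0,\mu_1)<\infty$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:graph}, Theorem~\ref{thm:steer} applies. Its controls are
integrable and the entries of $\mu(t,\cdot)$ are bounded away from zero, so the
cost is finite.
\end{proof}

\begin{remark}
The positivity of $\mu_1$ cannot be dropped, as shown in
\cite[Example IV.4]{EDKB}. If $r(t)$ is the total rate out of $v$, then
$\mu(1,v)\ge\mu_0(v)\exp(-\int_0^1r\,dt)$, so integrable controls cannot empty a
vertex.
\end{remark}

\section{Examples}

Two planar systems illustrate the hypothesis. In both, $M=(-1,1)^2$ is divided
into squares of side $h\le1$.

\subsection{The Grushin Plane with Drift}
Let $g_1=(1,0)$ and $g_2=(0,x_1)$, so that $[g_1,g_2]=(0,1)$. By
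Eq.~\eqref{eq:a}, a vertical face has $a(e)=1/h$, and a horizontal face over
$[\alpha,\alpha+h]$ has
$a(e)=h^{-2}\int_\alpha^{\alpha+h}|x_1|\,dx_1\ge1/4$. Thus $\cG_c=\cG$, in
agreement with Theorem~\ref{thm:graph}. Corollary~\ref{cor} applies in the
presence of any ambient flow $g_0$. For $g_0\not\equiv0$, neither alternative of
\cite[Theorem 3.7]{EG} holds, since $g_2$ vanishes on the line $x_1=0$.

\subsection{The Double Integrator}
Let $g_0=(x_2,0)$ and $g_1=(0,1)$, a system discussed in \cite[Remark 3.9]{EG}.
Every vertical face has $a(e)=0$, so $\cG_c$ splits into columns, although $g_1$
and $[g_1,g_0]$ span $\R^2$. Brackets with the drift therefore cannot be counted
in the hypothesis of Theorem~\ref{thm:graph}.

\section{Conclusions and Future Directions}

The controllability of the discretized system has been derived from the bracket
identity for an indicator function and a telescoping sum along paths. The
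controls in Eq.~\eqref{eq:U} give an explicit feasible point for the transport
problem, but are in general not optimal. It would be useful to have lower bounds
for $a(e)$ in terms of the mesh size and the length of the brackets needed to
span $\R^d$. Through Eq.~\eqref{eq:U}, these would give explicit upper bounds
for $\tilde W$.

\appendix
\section{Proof of Theorem \ref{thm:graph}}\label{app}

Both conclusions are instances of the following lemma.

\begin{lemma}\label{lem}
Let $g_1,\dots,g_n$ be bracket-generating, and let $S\subset\cV$. Suppose that a
connected open set $O\subseteq M$ meets both a cell indexed by $S$ and a cell
not indexed by $S$. Then $\cE_c$ contains an edge $(v\to w)$ with $v\in S$,
$w\notin S$ and $\Gamma_{vw}\cap O\ne\emptyset$.
\end{lemma}

\begin{proof}
Suppose not. By Eq.~\eqref{eq:a}, each $g_i\cdot\nn_{vw}$ then vanishes
$\sigma$-almost everywhere on $\Gamma_{vw}\cap O$ whenever $v\in S$ and
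$w\notin S$. By Eq.~\eqref{eq:div}, $g_if_S=0$ on $O$ for $i=1,\dots,n$. By
Eq.~\eqref{eq:bracket}, the smooth fields $X$ with $Xf_S=0$ on $O$ form a Lie
algebra, which therefore contains $\Lie\{g_i\}$.

Near any point of $O$, some $X_1,\dots,X_d\in\Lie\{g_i\}$ are pointwise
independent. There $\partial_j=\sum_kc_{jk}X_k$ with smooth coefficients, so
$\partial_jf_S=\sum_kc_{jk}X_kf_S=0$. Hence $f_S$ is constant almost everywhere
on $O$. But it equals $1$ on one non-empty open subset of $O$ and $0$ on
another, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
Let $S$ be the set of vertices reachable in $\cG_c$ from a given vertex,
including that vertex. No edge of $\cE_c$ leaves $S$, so Lemma~\ref{lem} with
$O=M$ forces $S=\cV$. Thus $\cG_c$ is strongly connected.

Now let $(v\to w)\in\cE$. Since $\sigma(\Gamma_{vw})>0$, some point of
$\Gamma_{vw}$ is not a corner of any cell. By Section~\ref{sec:part}, a small
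ball $O\subseteq M$ around it meets $B_v$ and $B_w$, and meets the closure of no
other cell. The edge supplied by Lemma~\ref{lem} for this $O$ and $S=\{v\}$ can
only be $(v\to w)$. Thus $\cE_c=\cE$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AS} A.~A. Agrachev and Yu.~L. Sachkov, \emph{Control theory from the
geometric viewpoint}, Springer, 2004.

\bibitem{AKL} L.~Ambrosio, B.~Kleiner and E.~Le~Donne, \emph{Rectifiability of
sets of finite perimeter in Carnot groups: existence of a tangent hyperplane},
J. Geom. Anal. \textbf{19} (2009), 509--540; arXiv:0801.3741.

\bibitem{BB} J.-D. Benamou and Y.~Brenier, \emph{A computational fluid mechanics
solution to the Monge--Kantorovich mass transfer problem}, Numer. Math.
\textbf{84} (2000), 375--393.

\bibitem{BEB} S.~Biswal, K.~Elamvazhuthi and S.~Berman, \emph{Mean-field
controllability and decentralized stabilization of Markov chains, Part II:
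Asymptotic controllability and polynomial feedbacks}, arXiv:1703.08515.

\bibitem{Der} M.~Derridj, \emph{Sur un th\'eor\`eme de traces}, Ann. Inst.
Fourier \textbf{22} (1972), no.~2, 73--83.

\bibitem{EDKB} K.~Elamvazhuthi, V.~Deshmukh, M.~Kawski and S.~Berman,
\emph{Mean-field controllability and decentralized stabilization of Markov
chains, Part I: Global controllability and rational feedbacks},
arXiv:1703.08243.

\bibitem{EG} K.~Elamvazhuthi and P.~Grover, \emph{Optimal transport over
nonlinear systems via infinitesimal generators on graphs}, arXiv:1612.01193.

\bibitem{FJK} G.~Froyland, O.~Junge and P.~Koltai, \emph{Estimating long-term
behavior of flows without trajectory integration: the infinitesimal generator
approach}, SIAM J. Numer. Anal. \textbf{51} (2013), 223--247.

\bibitem{GM} D.~Gabrielli and I.~G. Minelli, \emph{Stochastic monotonicity from
an Eulerian viewpoint}, arXiv:1403.3855.

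\bibitem{KST} S.~Kryzhevich, E.~Stepanov and D.~Trevisan, \emph{Chow and
Rashevskii meet Sobolev}, arXiv:2509.11400.

\bibitem{Maas} J.~Maas, \emph{Gradient flows of the entropy for finite Markov
chains}, J. Funct. Anal. \textbf{261} (2011), 2250--2292.

\bibitem{Maggi} F.~Maggi, \emph{Sets of finite perimeter and geometric
variational problems}, Cambridge University Press, 2012.

\bibitem{Mag} V.~Magnani, \emph{Characteristic points, rectifiability and
perimeter measure on stratified groups}, J. Eur. Math. Soc. \textbf{8} (2006),
585--609.

\bibitem{SRGB} J.~Solomon, R.~Rustamov, L.~Guibas and A.~Butscher,
\emph{Continuous-flow graph transportation distances}, arXiv:1603.06927.

\end{thebibliography}

\end{document}
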